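# The entanglement needed to dilute asymmetric distinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource theory of asymmetric distinguishability, copies of a pair of states $(\rho,\sigma)$ can be prepared from a classical currency at the relative entropy rate, which makes the theory reversible. The currency is classical and the target is a tensor product. We show that a preparation at this rate must nevertheless entangle the copies unless $\rho$ and $\sigma$ commute, and we determine how many copies it must entangle. The results hold in finite dimension, for $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and any fixed trace-distance error in $(0,1)$. If $m\to\infty$ classically connected laboratories prepare $k$ copies each, the cost per copy is the Belavkin–Staszewski relative entropy for all $k$ up to a constant multiple of $\log m$. For a noncommuting pair it reaches the relative entropy if and only if $k/\log m\to\infty$. For pure $\rho$ we find the whole trade-off. If only the entanglement depth of the $n$ output copies is limited, there are exactly three cases: reversibility needs no entanglement, a depth that diverges arbitrarily slowly, or a depth that grows faster than $\log n$.

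## I. Introduction

Evidence can be manufactured as well as extracted. A hypothesis test condenses many samples into one reliable decision. Dilution starts from such a decision and regenerates the samples, without knowing which hypothesis is true. A theory of distinguishability is reversible when the two processes run at the same rate.

For probability distributions, neither process requires the samples to be in one place. A sender who holds the decision draws a whole string from a suitable distribution and tells each of many laboratories which symbol to produce.

For quantum states, Matsumoto [1] and Wang and Wilde [2] proved reversibility, with the quantum relative entropy as the common rate. Distillation at this rate generally uses collective measurements, but of a modest kind. By the theorem of Hiai and Petz [3], laboratories that measure $k$ copies each and report the outcomes come arbitrarily close to the optimal rate once $k$ is a large constant. The number of laboratories plays no role.

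We ask the corresponding question for dilution: *how much entanglement among the output copies does it need?* At first sight it needs none. The input is classical, and the desired outputs $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ have no correlations at all. Any entanglement in the first output must be hidden in its small approximation error. We find that reversibility depends on this hidden entanglement, and that laboratories of constant size do no better than laboratories holding one copy.

## II. Main results

Throughout, $\rho$ and $\sigma$ are finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and the error $\varepsilon\in(0,1)$ is fixed. We restrict the space to $\operatorname{supp}\sigma$, so that $\sigma>0$. Logarithms are natural. The quantum relative entropy and the Belavkin–Staszewski relative entropy [4] are

$$
D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad
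\widehat D(\rho\|\sigma)=\operatorname{Tr}\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}).
$$

We abbreviate them to $D$ and $\widehat D$. Our findings are the following.

1. Dilution with separable outputs costs $\widehat D$ per copy. The obstruction also has a one-shot form, an entropy inequality for separable states (Proposition 1).

2. With $m\to\infty$ laboratories of $k$ copies each, the cost remains $\widehat D$ until $k$ is of order $\log m$. If $\rho$ and $\sigma$ do not commute and $(\log m)/k\to r$, the cost exceeds $D$ by an amount of order $\min\{1,\sqrt r\}$. For pure $\rho$ we give it exactly (Theorem 1).

3. If the entanglement depth of $n$ copies diverges but is $o(\log n)$, the cost is a third explicit quantity, which lies between $D$ and $\widehat D$. For every pair we give a necessary and sufficient condition on the depth for reversibility (Theorem 2).

Two earlier works are closest. Matsumoto [1] showed that $\widehat D$ is the least classical relative entropy from which $(\rho,\sigma)$ can be prepared *exactly*. Regula, Lami, Berta, and Tomamichel [5] showed that $\widehat D$ becomes the dilution cost when the trace distance is replaced by the more demanding *maximal* trace distance. Our protocol at rate $\widehat D$ is the one underlying these works. Their converses do not apply here, because we allow ordinary trace-distance error, under which the unrestricted cost is $D$. We know of no earlier lower bound on the entanglement that this task requires. Other borrowed ideas are credited where they are used. Proofs are in the appendices.

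## III. Dilution with limited entanglement

### A. The restricted cost

The currency of [2] is the box $(|0\rangle\langle0|,\pi_M)$, where $\pi_M=\frac1M|0\rangle\langle0|+(1-\frac1M)|1\rangle\langle1|$. It is worth $\log M$. A dilution channel is specified by the states $\omega_0,\omega_1$ that it prepares from the two basis states. For a convex set $\mathcal S$ of states of $n$ copies, define

$$
D_c^\varepsilon(\mathcal S):=\log\inf\Big\{M\ge1:\ \omega_0,\omega_1\in\mathcal S,\ \ \tfrac12\|\omega_0-\rho^{\otimes n}\|_1\le\varepsilon,\ \ \tfrac1M\omega_0+\big(1-\tfrac1M\big)\omega_1=\sigma^{\otimes n}\Big\}.\tag{1}
$$

If $\mathcal S$ contains all states, this is the smooth max-relative entropy and equals $nD+o(n)$ [2]. Every restricted cost is therefore at least $nD+o(n)$.

We consider two sets.

* $\mathrm{Sep}(m,k)$ consists of the mixtures of vectors that are products across $m$ fixed groups of $k$ copies. These are the outputs available to $m$ laboratories that communicate classically with the sender and with each other.
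* $\mathrm{Dep}(n,k)$ consists of the mixtures of vectors that are products across groups of at most $k$ copies, where the grouping may vary within the mixture. These are the states of entanglement depth at most $k$ [6].

Our converses use only the conditions on $\omega_0$ and the inequality $\omega_0\le M\sigma^{\otimes n}$. Both theorems therefore also hold for the max-relative entropy smoothed over $\mathcal S$.

### B. Separable dilution

Write $D_{\max}(\omega\|S)=\log\inf\{M:\omega\le MS\}$.

**Proposition 1.** *Every fully separable state $\omega$ of $n$ copies, with marginals $\omega^{(i)}$, satisfies*

$$
D_{\max}(\omega\|\sigma^{\otimes n})\ \ge\ \sum_{i=1}^n\widehat D(\omega^{(i)}\|\sigma).\tag{2}
$$

Thus a separable preparation pays $\widehat D$ per copy even if it only has to reproduce the single-copy marginals. Any cheaper preparation with these marginals is entangled. The proof is in Appendix B.

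### C. Separate laboratories

Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\sigma$. Let $\widetilde D_\alpha$ be the sandwiched Rényi relative entropy (Appendix A), and put

$$
U(r):=\inf_{\alpha>1}\Big\{\widetilde D_\alpha(\rho\|\sigma)+\frac r{\alpha-1}\Big\}.
$$

**Theorem 1.** *Let $(m,k)$ run through a sequence with $m\to\infty$ and $(\log m)/k\to r\in[0,\infty]$. Let $C_-$ and $C_+$ be the lower and upper limits of $\frac1{mk}D_c^\varepsilon(\mathrm{Sep}(m,k))$.*

*(a) If $r=0$, then $C_\pm=D$. If $r>\log\kappa$, in particular if $k$ is constant, then $C_\pm=\widehat D$.*

*(b) If $[\rho,\sigma]\ne0$, there are $c_1,c_2>0$, depending only on $\rho$ and $\sigma$, such that*

$$
D+c_1\min\{1,\sqrt r\}\ \le\ C_-\ \le\ C_+\ \le\ D+c_2\min\{1,\sqrt r\}.
$$

*(c) If $\rho$ is pure and $r<\infty$, then $C_\pm=U(r)$.*

For example, let $\rho=|+\rangle\langle+|$ and $\sigma=\operatorname{diag}(0.9,0.1)$. Each copy yields about $1.74$ bits of asymmetric distinguishability. Preparing it in laboratories of any fixed size costs about $2.47$ bits.

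The logarithm appears because each laboratory can afford an infidelity of only about $1/m$. Smoothing $k$ copies at a cost per copy below $\widehat D$ causes an infidelity that is at best exponentially small in $k$.

To turn this into a converse that allows arbitrary classical correlations, we use *amplified tests*. These are non-Hermitian operators that nearly fix $\rho^{\otimes k}$ and suppress $\sigma^{\otimes k}$. Contractions cannot beat the exponent $D$ of Stein's lemma. Against $m$ laboratories, however, any operator of norm $o(\sqrt m)$ may be used, and the extra gain raises the exponent. Appendix C gives the details.

### D. Entanglement depth

Let $\Pi$ project onto $\operatorname{supp}\rho$. Define $\sigma_\Pi:=(\Pi\sigma^{-1}\Pi)^{-1}$, with the outer inverse taken on $\operatorname{supp}\rho$. This is the shorted operator of $\sigma$ [7], and it satisfies $\sigma_\Pi\le\sigma$.

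**Theorem 2.** *Let $1\le k(n)\le n$ and $C_n:=\frac1nD_c^\varepsilon(\mathrm{Dep}(n,k(n)))$.*

*(a) If $k(n)\to\infty$ and $k(n)=o(\log n)$, then $C_n\to D(\rho\|\sigma_\Pi)$. Every rate above $D(\rho\|\sigma_\Pi)$ is already achievable at some constant depth.*

*(b) $C_n\to D$ holds if and only if the depth meets the following condition.*

| Box | Condition on the depth |
|---|---|
| $[\rho,\sigma]=0$ | none |
| $[\rho,\sigma]\ne0$ and $[\Pi,\sigma]=0$ | $k(n)\to\infty$ |
| $[\Pi,\sigma]\ne0$ | $k(n)/\log n\to\infty$ |

For invertible $\rho$ we have $\sigma_\Pi=\sigma$, and the two theorems differ sharply. Entangled groups of constant size save nothing when the grouping is fixed. They come arbitrarily close to $D$ when the grouping is drawn at random and then forgotten. The reason is that the smoothing error can be moved entirely into correlations of high order, which a random permutation hides (Appendix D).

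For pure $\rho$ we have $D(\rho\|\sigma_\Pi)=D_{\max}(\rho\|\sigma)$. At depth $o(\log n)$, allowing an error then saves nothing over exact dilution. The converse bounds are in Appendix E.

## IV. Conclusion

A noncommuting box can be diluted reversibly only by entangling an unbounded number of its copies. With a growing number $m$ of equal laboratories, each must hold much more than $\log m$ copies. If the grouping may be random, a logarithmic threshold remains exactly when $\sigma$ does not preserve the support of $\rho$.

For mixed $\rho$ and $0<r\le\log\kappa$, we have found the order of the excess cost, but not its value, and we have not shown that $C_-=C_+$. The exact cost at a fixed depth $k\ge2$ is also open for general mixed states. Finally, one could limit the quantum memory of a device that emits the copies one at a time. Its outputs need not factor into groups, so our converses do not cover it.

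## Appendix A: Background

We write $H(\cdot)$ for the von Neumann entropy, $H:=H(\rho)$, $F(\tau,\xi)=\|\sqrt\tau\sqrt\xi\|_1^2$, and $\|\cdot\|$ for the operator norm. The smallest nonzero eigenvalues of $\rho$ and $\sigma$ are $\lambda$ and $\mu$. Second arguments of relative entropies need not be normalized.

### 1. Reverse tests

For a state $\tau$ and $S>0$, diagonalize $S^{-1/2}\tau S^{-1/2}=\sum_xl_x|e_x\rangle\langle e_x|$. Put $q_x=\langle e_x|S|e_x\rangle$, $p_x=l_xq_x$, and $|\psi_x\rangle=S^{1/2}|e_x\rangle/\sqrt{q_x}$. Then

$$
\tau=\sum_xp_x|\psi_x\rangle\langle\psi_x|,\qquad S=\sum_xq_x|\psi_x\rangle\langle\psi_x|,\qquad\sum_xp_x\log l_x=\widehat D(\tau\|S).\tag{A1}
$$

Conversely, if a channel maps distributions $p,q$ to states $\tau,S$, then $D(p\|q)\ge\widehat D(\tau\|S)$ [1, Theorem 2.4]. We also use that $\widehat D$ is additive, convex, and at most $D_{\max}$.

### 2. Smoothing

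For $\alpha>1$ and $s=(\alpha-1)/\alpha$,

$$
\widetilde D_\alpha(\tau\|S)=\tfrac1s\log\|S^{-s/2}\tau S^{-s/2}\|_\alpha .
$$

This is additive and nondecreasing in $\alpha$, and equals $D(\tau\|S)+O(\alpha-1)$ as $\alpha\to1$. By [2, Appendices K and L] (see also [8]), for every $\delta\in(0,1)$ there is a state $\tau'$ with $F(\tau',\tau)\ge1-\delta$ and

$$
D_{\max}(\tau'\|S)\le\widetilde D_\alpha(\tau\|S)+\frac{\log(1/\delta)}{\alpha-1}+\log\frac1{1-\delta}.\tag{A2}
$$

### 3. Two results used only in Appendix E.3

There is a probability measure $d\xi$ on the states of $\mathbb C^d$ such that every permutation-invariant state $\omega$ of $n$ copies obeys [9]

$$
\omega\le(n+1)^{3d^2}\int F(\omega,\xi^{\otimes n})\,\xi^{\otimes n}\,d\xi.\tag{A3}
$$

For invertible noncommuting states $\rho,\sigma$ and $0<s\le1$, the geodesic relative entropy strictly exceeds $D$ [10, Sec. 5.1]:

$$
\operatorname{Tr}\rho\log(\rho^{s/2}\sigma^{-1}\rho^{s/2})-(1-s)H>D(\rho\|\sigma).\tag{A4}
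$$

Rescaling $\sigma$ shifts both sides equally.

## Appendix B: The inequality for separable states

We borrow the optimality condition for log-optimal portfolios [11].

**Proof of Proposition 1.** Write $\omega=\sum_xp_x\bigotimes_i\psi_{i,x}$ as a finite mixture of pure product states. For each $i$, let $X_i$ maximize $\sum_xp_x\log\operatorname{Tr}X\psi_{i,x}$ over the compact convex set $\{X\ge0:\operatorname{Tr}X\sigma=1\}$. Put $q_{i,x}=p_x/\operatorname{Tr}X_i\psi_{i,x}$.

Differentiating from $X_i$ toward any $X$ in the set gives $\sum_xq_{i,x}\operatorname{Tr}X\psi_{i,x}\le1$. Hence $\sum_xq_{i,x}\psi_{i,x}\le\sigma$. Add one letter, of $p$-probability zero, that prepares the remainder. This gives a reverse test for $(\omega^{(i)},\sigma)$, so

$$
\sum_xp_x\log\operatorname{Tr}X_i\psi_{i,x}=\sum_xp_x\log\frac{p_x}{q_{i,x}}\ge\widehat D(\omega^{(i)}\|\sigma).
$$

If $\omega\le M\sigma^{\otimes n}$, then $M\ge\operatorname{Tr}[\omega\bigotimes_iX_i]=\sum_xp_x\prod_i\operatorname{Tr}X_i\psi_{i,x}$. Concavity of the logarithm gives (2). ∎

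## Appendix C: Separate laboratories

### 1. Achievability

**Lemma 1.** *Let $v=1+\log^2\mu$ and $m\ge4v^2$. For every state $\tau$ of $k$ copies, there are $\omega_0,\omega_1\in\mathrm{Sep}(m,k)$ satisfying the last constraint in (1), with*

$$
\log M=m\widehat D(\tau\|\sigma^{\otimes k})+km^{3/4}+\log2,\qquad\tfrac12\|\omega_0-\tau^{\otimes m}\|_1\le v/\sqrt m .
$$

**Proof.** Use (A1) with $S=\sigma^{\otimes k}$. We have $l_x\le\mu^{-k}$, and $l\log^2l\le1$ on $[0,1]$. Hence $\sum_xp_x\log^2l_x\le vk^2$. By Chebyshev's inequality, the event

$$
\sum_{i=1}^m\log l_{x_i}\le m\widehat D(\tau\|\sigma^{\otimes k})+km^{3/4}
$$

has $p^{\otimes m}$-probability at least $1-v/\sqrt m\ge\frac12$. Let $p'$ be $p^{\otimes m}$ conditioned on it. Then $p'\le Mq^{\otimes m}$.

On input $0$ the sender draws a string from $p'$, and on input $1$ from $(Mq^{\otimes m}-p')/(M-1)$. Laboratory $i$ prepares $\psi_{x_i}$. The claims follow from (A1). ∎

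Taking $\tau=\rho^{\otimes k}$ gives $C_+\le\widehat D$.

For $r<\infty$, take instead the state $\tau$ supplied by (A2) for $(\rho^{\otimes k},\sigma^{\otimes k})$ and $\delta=1/(m\log m)$. Then $F(\tau^{\otimes m},\rho^{\otimes mk})\to1$, and $\widehat D\le D_{\max}$ gives $C_+\le U(r)$.

Now $U(0)=D$, and the choice $\alpha=1+\sqrt r$ shows that $U(r)\le D+O(\sqrt r)$ for $0<r\le1$. This proves all upper bounds in Theorem 1 and settles $r=0$.

### 2. Converse via amplified tests

For the lower bounds we may assume $k\to\infty$. This is automatic if $r<\infty$. If $r=\infty$, merge the laboratories into groups of $\lfloor\sqrt{(\log m)/k}\rfloor$ and trace out those left over. This does not increase the cost, discards a vanishing fraction of the copies, and preserves $r=\infty$.

For an operator $Z$ on $k$ copies, put $\eta(Z):=\operatorname{Tr}[(I-Z)\rho^{\otimes k}(I-Z)^\dagger]$.

**Lemma 2.** *Suppose that $k\to\infty$ and that, along the sequence, there are operators $Z$ with*

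$$
\eta(Z)\to0,\qquad\|Z\|^2=o(m),\qquad\operatorname{Tr}Z\sigma^{\otimes k}Z^\dagger\le e^{-kR}.
$$

*Then $C_-\ge R$.*

**Proof.** Take any feasible $\omega_0$ and $M$. Write $\omega_0$ as a mixture of product vectors $\Psi=\psi_1\otimes\dots\otimes\psi_m$. Fix $\gamma\in(0,\frac18)$ and put $O=(I-Z)^\dagger(I-Z)$. Call $\Psi$ *good* if

$$
a(\Psi):=\frac1m\sum_i\langle\psi_i|O|\psi_i\rangle\le2\gamma .
$$

Measure $O$ in every laboratory, and accept if the average outcome is at most $\gamma$. By Markov's inequality, $\rho^{\otimes mk}$ is accepted with probability at least $1-\eta(Z)/\gamma$. Thus $\omega_0$ is accepted with probability at least $1-\varepsilon-o(1)$.

In the state $\Psi$ the outcomes are independent, and their average has variance at most $\|O\|a(\Psi)/m$. If $\Psi$ is not good, acceptance requires a deviation of at least $a(\Psi)/2$. This has probability at most $2\|O\|/(m\gamma)=o(1)$. The good vectors therefore have total weight at least $1-\varepsilon-o(1)$.

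In a good vector, at least $(1-8\gamma)m$ factors satisfy $\|(I-Z)\psi_i\|^2\le\frac14$, and hence $\|Z\psi_i\|^2\ge\frac14$. Put $X=I+e^{kR}Z^\dagger Z$, so that $X\ge I$ and $\operatorname{Tr}X\sigma^{\otimes k}\le2$. From $\omega_0\le M\sigma^{\otimes mk}$ we get

$$
2^mM\ \ge\ \operatorname{Tr}X^{\otimes m}\omega_0\ \ge\ (1-\varepsilon-o(1))\,(e^{kR}/4)^{(1-8\gamma)m}.
$$

Take logarithms, divide by $mk$, pass to the limit, and let $\gamma\to0$. ∎

### 3. The rate $\widehat D$

Fix $S>0$ on one copy and a number $a<\widehat D(\rho\|S)$. Let $P$ be the spectral projection of $(S^{-1/2}\rho S^{-1/2})^{\otimes k}$ for $[e^{ka},\infty)$. Define the permutation-invariant operator

$$
Z_0=(S^{1/2})^{\otimes k}\,P\,(S^{-1/2})^{\otimes k}.
$$

In the notation of (A1) for $(\rho,S)$,

$$
\eta(Z_0)=p^{\otimes k}\Big\{\sum_i\log l_{x_i}<ka\Big\}\to0,\qquad
\operatorname{Tr}Z_0S^{\otimes k}Z_0^\dagger=q^{\otimes k}\Big\{\sum_i\log l_{x_i}\ge ka\Big\}\le e^{-ka}.\tag{C1}
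$$

The limit is the law of large numbers.

For $S=\sigma$ we have $\|Z_0\|^2\le\kappa^k$, which is $o(m)$ when $r>\log\kappa$. Lemma 2 then gives $C_-\ge\widehat D$. This completes part (a).

### 4. The square-root bound

Assume $[\rho,\sigma]\ne0$ and $r>0$. We take $S=\sigma^t$ for small $t$, and then reduce the norm of $Z_0$.

*Choice of $t$.* Put $W=-\log\sigma$, $h=\operatorname{Tr}\rho W$, and $w=\log\kappa>0$, so that $D=h-H$. Let $\rho_i$ be the positive eigenvalues of $\rho$. Put $L_{ij}=(\log\rho_i-\log\rho_j)/(\rho_i-\rho_j)$, read as $1/\rho_i$ when $\rho_i=\rho_j$. For Hermitian $X$ on $\operatorname{supp}\rho$,

$$
\operatorname{Tr}\rho\log(\rho+X)=-H+\operatorname{Tr}X-\tfrac12\sum_{i,j}L_{ij}|X_{ij}|^2+O(\|X\|^3).
$$

Substituting $X=\rho^{1/2}(e^{tW}-I)\rho^{1/2}$ yields

$$
\widehat D(\rho\|\sigma^t)=-H+th+\tfrac12Jt^2+O(t^3),\qquad J=\operatorname{Tr}\rho W^2-\sum_{i,j}\rho_i\rho_jL_{ij}|W_{ij}|^2 .
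$$

Since $L_{ij}\le(\rho_i\rho_j)^{-1/2}$, we have $J\ge\frac12\|[\rho^{1/2},W]\|_2^2>0$. Put $b=J/10$. There is $t_0\in(0,1]$ such that

$$
a:=-H+th+4bt^2<\widehat D(\rho\|\sigma^t)\qquad(0<t\le t_0).
$$

Fix $t=\min\{t_0,\sqrt r/(2w)\}$, and form $Z_0$ with $S=\sigma^t$ and this $a$. Put

$$
N=kt^2,\qquad A=t(-\log\sigma^{\otimes k}-kh).
$$

Then (C1) gives $\|Z_0e^{-A/2}\|_2^2\le e^{kH-4bN}$.

*Passing to the operator norm.* We use Schur–Weyl duality, in the spirit of [12]. Let $E$ project onto the irreducible representations of the permutation group that have dimension at least $e^{kH-bN}$. The number of irreducible representations that occur, counted with multiplicity, is polynomial in $k$. So $I-E$ has rank at most $\mathrm{poly}(k)\,e^{k(H-bt^2)}$, and typicality gives $\operatorname{Tr}(I-E)\rho^{\otimes k}\to0$.

The operator $Y:=EZ_0e^{-A/2}$ commutes with permutations. Each of its nonzero singular values is therefore repeated at least $e^{kH-bN}$ times, and

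$$
\|Y\|_2^2\le e^{kH-4bN},\qquad\|Y\|^2\le e^{-3bN}.\tag{C2}
$$

*Truncation.* Let $T_-$ and $T$ be the spectral projections for $A<2bN$ and for $2bN\le A\le w^2N$. Let $T_+=I-T_--T$, on which $A>w^2N$. Define

$$
Z:=EZ_0T=Ye^{A/2}T.
$$

We check the three hypotheses of Lemma 2. First,

$$
I-Z=(I-E)+E(I-Z_0)+Ye^{A/2}T_-+Ye^{A/2}T_+ .
$$

Multiply each term on the right by $(\rho^{1/2})^{\otimes k}$ and take its squared Hilbert–Schmidt norm. The first two results tend to zero. By (C2), the third is at most $e^{-bN}$, and the fourth is at most

$$
\operatorname{Tr}\rho^{\otimes k}e^AT_+\le e^{-w^2N}\operatorname{Tr}\rho^{\otimes k}e^{2A}\le e^{-w^2N/2}.
$$

The last step is Hoeffding's lemma, since the spectrum of $W$ has width $w$. Hence $\eta(Z)\to0$.

Second, $\|Z\|^2\le e^{kt^2w^2}=o(m)$, because $t^2w^2<r$.

Third, $\sigma^{\otimes k}=e^{-kh}e^{-A/t}$ and $t\le1$, so

$$
\operatorname{Tr}Z\sigma^{\otimes k}Z^\dagger=e^{-kh}\operatorname{Tr}\big[YTe^{-(1/t-1)A}Y^\dagger\big]\le e^{-kh-2bN(1/t-1)+kH-4bN}\le e^{-k(D+2bt)}.
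$$

Thus $C_-\ge D+2bt$, which completes part (b).

### 5. Pure states

Let $\rho=|\psi\rangle\langle\psi|$ and $0<r<\infty$. Write $\sigma=\sum_js_j|j\rangle\langle j|$ and $P_j=|\langle j|\psi\rangle|^2$. Fix a distribution $Q$ with $D(Q\|P)<r$. Choose types supported in $\operatorname{supp}Q$ that converge to $Q$, and let $T$ project onto the corresponding type class. Then

$$
u:=\operatorname{Tr}T\rho^{\otimes k}=e^{-kD(Q\|P)+o(k)}.
$$

The operator $Z=\rho^{\otimes k}T/u$ satisfies $\eta(Z)=0$, $\|Z\|^2=1/u=o(m)$, and

$$
\operatorname{Tr}Z\sigma^{\otimes k}Z^\dagger=u^{-1}e^{k\sum_jQ_j\log s_j+o(k)}.
$$

Lemma 2 gives

$$
C_-\ge\sup_{D(Q\|P)<r}\Big\{-\sum_jQ_j\log s_j-D(Q\|P)\Big\}
=\inf_{\nu>0}\Big\{\nu r+(1+\nu)\log\sum_jP_js_j^{-1/(1+\nu)}\Big\}.
$$

The equality combines Lagrange duality, with $Q=P$ strictly feasible, and the Gibbs variational formula. With $\nu=1/(\alpha-1)$, the last expression is $U(r)$. Theorem 1 is proved. ∎

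## Appendix D: Entanglement depth, achievability

**Lemma 3.** *For every $\gamma>0$ there is a constant $k$ with*

$$
\limsup_{n\to\infty}\tfrac1nD_c^\varepsilon(\mathrm{Dep}(n,k))\le D(\rho\|\sigma_\Pi)+2\gamma .
$$

The proof uses the Efron–Stein decomposition [13], and it repairs low-order marginals by a small admixture, as in [14]. A related classical effect of random permutations is studied in [15].

**Proof.** Until the last step, we work on tensor powers of $\operatorname{supp}\rho$. Equip operators on $j$ copies with the Hilbert norm

$$
\|X\|_\rho=\|(\rho^{-1/4})^{\otimes j}X(\rho^{-1/4})^{\otimes j}\|_2 .
$$

Hölder's inequality gives $\|X\|_1\le\|X\|_\rho\le\lambda^{-j/2}\|X\|_1$.

On one copy, $\mathcal R(X)=\operatorname{Tr}[X]\rho$ is an orthogonal projection for this norm. For a set $V$ of copies, let $X_V$ result from applying $\mathrm{id}-\mathcal R$ to each copy in $V$ and $\mathcal R$ to each other copy. Then $X=\sum_VX_V$ is an orthogonal decomposition.

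*Step 1: a smoothed state with exact low-order marginals.* Choose $\alpha>1$ and $a>0$ with

$$
\widetilde D_\alpha(\rho\|\sigma_\Pi)+\frac{3a}{\alpha-1}<D(\rho\|\sigma_\Pi)+\gamma .
$$

Fix an integer $\ell\ge\max\{4,\,8a^{-1}\log(1/\lambda)\}$. Everything below holds for sufficiently large $k$.

By (A2) with $\delta=e^{-3ak}$, and because $\sigma_\Pi\le\sigma$, there is a state $\tau_0$ with

$$
\|\tau_0-\rho^{\otimes k}\|_1\le e^{-ak},\qquad D_{\max}(\tau_0\|\sigma^{\otimes k})\le k(D(\rho\|\sigma_\Pi)+\gamma).
$$

Put $G=\sum_{|V|<\ell}(\tau_0-\rho^{\otimes k})_V$. Each summand is a traceless Hermitian operator on $V$, of norm at most $2^\ell e^{-ak}$, tensored with copies of $\rho$. Hence

$$
\pm G\le g\rho^{\otimes k},\qquad g:=(2(k+1)/\lambda)^\ell e^{-ak}.
$$

Thus $\xi=\rho^{\otimes k}-G/g$ is a state. Let $\tau=(\tau_0+g\xi)/(1+g)$. By convexity,

$$
\widehat D(\tau\|\sigma^{\otimes k})\le k(D(\rho\|\sigma_\Pi)+\gamma)+gk\log(1/\mu)\le k(D(\rho\|\sigma_\Pi)+2\gamma).\tag{D1}
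$$

The difference $\Delta:=\tau-\rho^{\otimes k}=(\tau_0-\rho^{\otimes k}-G)/(1+g)$ satisfies

$$
\Delta_V=0\ \text{ for }|V|<\ell,\qquad\|\Delta\|_1\le e^{-ak}+g\le e^{-ak/2}.
$$

*Step 2: a random permutation hides $\Delta$.* Let $n=mk$, and let $\mathrm{Sym}$ average over all permutations of the $n$ copies. Then

$$
\mathrm{Sym}(\tau^{\otimes m})-\rho^{\otimes n}=\sum_{j=1}^m\binom mj\mathrm{Sym}(X^{(j)}),\qquad X^{(j)}=\Delta^{\otimes j}\otimes\rho^{\otimes(n-jk)}.
$$

Fix $j$ and write $X=X^{(j)}$. Its component $X_V$ vanishes unless $V$ lies in the first $jk$ copies and $|V|\ge j\ell$. The map $\mathrm{Sym}$ is an orthogonal projection, and a permutation $\pi$ maps the $V$-subspace isometrically onto the $\pi(V)$-subspace. Therefore

$$
\begin{aligned}
\|\mathrm{Sym}X\|_\rho^2
&\le\mathbb E_\pi\sum_V\|X_V\|_\rho\|X_{\pi(V)}\|_\rho
=\sum_{i\ge j\ell}\binom ni^{-1}\Big(\sum_{|V|=i}\|X_V\|_\rho\Big)^2\\
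&\le\sum_{i\ge j\ell}\binom{jk}i\binom ni^{-1}\sum_{|V|=i}\|X_V\|_\rho^2
\ \le\ (j/m)^{j\ell}\|X\|_\rho^2 .
\end{aligned}
$$

Together with contractivity of the trace norm, this gives two bounds:

$$
\|\mathrm{Sym}X\|_1\le e^{-akj/2},\qquad
\|\mathrm{Sym}X\|_1\le\big[e^{-ak/2}\lambda^{-k/2}(j/m)^{\ell/2}\big]^j .
$$

Take their geometric mean, with weight $4/\ell$ on the second. By the choice of $\ell$,

$$
\|\mathrm{Sym}X\|_1\le\big[e^{-ak/4}(j/m)^2\big]^j .
$$

Fix $k$ so large that also $e^{-ak/4}\le1/(2e)$. Since $\binom mj\le(em/j)^j$,

$$
\|\mathrm{Sym}(\tau^{\otimes m})-\rho^{\otimes n}\|_1\le\sum_{j=1}^m\Big(\frac j{2m}\Big)^j\le\frac1m\sum_{j\ge1}j2^{-j}=\frac2m.\tag{D2}
$$

*Step 3: the protocol.* Apply Lemma 1 to $\tau$, and apply $\mathrm{Sym}$ to both outputs. They then have depth at most $k$, and $\sigma^{\otimes n}$ is still produced exactly. By (D1) and (D2), the rate is as claimed and the error vanishes.

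If $k$ does not divide $n$, prepare each remaining copy exactly from $\rho\le\sigma/\mu$, at cost $\log(1/\mu)$. Running protocols side by side multiplies their values of $M$ and yields mixtures of products of their outputs, so the depth does not increase. ∎

## Appendix E: Entanglement depth, converse

In this appendix, $n\to\infty$ along any sequence on which $k=O(\log n)$. For each $n$, let $\omega_0$ and $M$ be feasible for $\mathrm{Dep}(n,k)$, and put $R=\liminf\frac1n\log M$. A bar denotes the average of the single-copy marginals.

### 1. Selecting typical components

**Lemma 4.** *Let $c=(1-\varepsilon)/2$. There are $\gamma_n\to0$ and states $\omega'\le O(M)\sigma^{\otimes n}$ that are mixtures of unit vectors $\Psi$ of depth at most $k$, each satisfying*

$$
\|\bar\Psi-\rho\|_1\le\gamma_n,\qquad\langle\Psi|\Pi^{\otimes n}|\Psi\rangle\ge c .
$$

*If $[\Pi,\sigma]=0$, the vectors can be taken in $(\operatorname{supp}\rho)^{\otimes n}$, with $\omega'\le O(M)\sigma_\Pi^{\otimes n}$.*

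**Proof.** Measure each copy with the POVM consisting of $I-\Pi$ and a fixed informationally complete POVM on $\operatorname{supp}\rho$. Accept if $I-\Pi$ never occurs and all frequencies are within $n^{-1/4}$ of their probabilities under $\rho$.

The state $\omega_0$ is accepted with probability at least $2c-o(1)$. So its components with acceptance probability at least $c$ have weight at least $c-o(1)$. Condition on these to obtain $\omega'$.

For such a component, $\langle\Psi|\Pi^{\otimes n}|\Psi\rangle\ge c$. Each frequency has variance at most $k/n$, because distinct groups are independent. By Chebyshev's inequality, its mean is within $n^{-1/4}+\sqrt{k/(cn)}$ of its probability under $\rho$. Hence $\Pi\bar\Psi\Pi\to\rho$ and $\operatorname{Tr}(I-\Pi)\bar\Psi\to0$ uniformly, which implies $\bar\Psi\to\rho$ uniformly.

If $[\Pi,\sigma]=0$, replace each $\Psi$ by the normalization of $\Pi^{\otimes n}\Psi$. This preserves the product structure and does not lower the acceptance probability. The new mixture is at most $c^{-1}\Pi^{\otimes n}\omega'\Pi^{\otimes n}$, and $\Pi\sigma\Pi=\sigma_\Pi$. ∎

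### 2. Logarithmic depth

Put $L=\sigma_\Pi\sigma^{-1}$. Then $L^2=L$, $L\Pi=\Pi$, and $L\sigma=\sigma L^\dagger=L\sigma L^\dagger=\sigma_\Pi$. For $u>0$, the invertible operator $K_u=L+u(I-L)$ therefore satisfies

$$
K_u\Pi=\Pi,\qquad S_u:=K_u\sigma K_u^\dagger=\sigma_\Pi+u^2(\sigma-\sigma_\Pi).
$$

**Lemma 5.** *Fix $u>0$. If $\|K_u\|^k\le n^{1/4}$ for all large $n$, then $R\ge D(\rho\|S_u)$.*

**Proof.** Write $K=K_u$, and let $\Psi=\bigotimes_B\psi_B$ be a component from Lemma 4. Put $\delta_B=\|(I-\Pi^{\otimes B})\psi_B\|$. Since $\prod_B(1-\delta_B^2)\ge c$, we have $\sum_B\delta_B^2\le\log(1/c)$.

The groups with $\delta_B>n^{-1/3}$ therefore contain $O(kn^{2/3})=o(n)$ copies in total. On these groups we use $\|K^{\otimes B}\psi_B\|\ge\|K^{-1}\|^{-|B|}$. On every other group, $K\Pi=\Pi$ gives

$$
\|K^{\otimes B}\psi_B-\psi_B\|\le2\|K\|^k\delta_B\le2n^{-1/12}.
$$

So, uniformly in $\Psi$, we have $\|K^{\otimes n}\Psi\|^2\ge e^{-o(n)}$, and the normalization of $K^{\otimes n}\Psi$ has average marginal $\rho+o(1)$.

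Mix these normalized vectors with the original weights. The resulting state satisfies $\omega''\le e^{o(n)}MS_u^{\otimes n}$ and $\bar\omega''\to\rho$. Subadditivity and concavity of the entropy give

$$
\log M+o(n)\ge D(\omega''\|S_u^{\otimes n})\ge nD(\bar\omega''\|S_u).
$$

Divide by $n$ and pass to the limit. ∎

**Lemma 6.** *We have $\liminf_{u\to0}D(\rho\|S_u)\ge D(\rho\|\sigma_\Pi)$. If $[\Pi,\sigma]\ne0$, then $D(\rho\|S_u)>D$ for all $u\in(0,1)$.*

**Proof.** The first claim is lower semicontinuity of the relative entropy. For the second, note that

$$
D(\rho\|\sigma_\Pi)-D=\operatorname{Tr}\rho\big[\log(\Pi\sigma^{-1}\Pi)-\Pi\log(\sigma^{-1})\Pi\big].
$$

The bracket is positive semidefinite on $\operatorname{supp}\rho$ by the operator Jensen inequality. If the trace vanishes, so does the bracket. Each unit eigenvector $e\in\operatorname{supp}\rho$ of $\Pi\sigma^{-1}\Pi$ then satisfies $\log\langle e|\sigma^{-1}|e\rangle=\langle e|\log\sigma^{-1}|e\rangle$. By strict concavity it is an eigenvector of $\sigma$, and so $[\Pi,\sigma]=0$.

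Thus $[\Pi,\sigma]\ne0$ implies $D(\rho\|\sigma_\Pi)>D$. The function $u\mapsto D(\rho\|S_u)$ is then nonconstant. It is also real analytic and nonincreasing on $(0,\infty)$, so it is strictly decreasing. Its value at $u=1$ is $D$. ∎

### 3. Bounded depth

**Lemma 7.** *If $k$ is constant, $[\Pi,\sigma]=0$, and $[\rho,\sigma]\ne0$, then $R>D$.*

**Proof.** By Lemma 4 we may restrict to $\operatorname{supp}\rho$ and write $\sigma$ for $\sigma_\Pi$. This changes neither $D$ nor $[\rho,\sigma]$. Let $\omega=\mathrm{Sym}(\omega')$, which has the same properties as $\omega'$.

*A fidelity bound.* For a state $\xi$, put $x=\frac12\|\xi-\rho\|_1$, and choose a projection $Q$ with $\operatorname{Tr}Q(\xi-\rho)=x$. Measure $Q$ on every copy, and test whether its frequency exceeds $\operatorname{Tr}Q\rho+x/2$.

Suppose $x\ge4\gamma_n$. Hoeffding's inequality, applied to the independent groups of each component, shows that $\omega$ passes with probability at most $e^{-nx^2/(8k)}$. The same bound holds for the probability that $\xi^{\otimes n}$ fails. Monotonicity of the fidelity gives

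$$
F(\omega,\xi^{\otimes n})\le4\exp\!\big[-n(x^2-16\gamma_n^2)/(8k)\big].\tag{E1}
$$

For $x<4\gamma_n$ this bound is trivial, so it holds for all $\xi$.

*A moment bound.* Put $s=\lambda/(16k)$ and $\alpha=1/(1-s)\le2$. Then

$$
s\widetilde D_\alpha(\xi\|\rho)\le s\widetilde D_2(\xi\|\rho)=s\log(1+\|\xi-\rho\|_\rho^2)\le\frac{2sx^2}\lambda=\frac{x^2}{8k}.
$$

Hölder's inequality, (A3), and (E1) now give

$$
\begin{aligned}
\operatorname{Tr}\omega^{1+s}(\rho^{-s})^{\otimes n}
&\le\big\|(\rho^{-s/2})^{\otimes n}\,\omega\,(\rho^{-s/2})^{\otimes n}\big\|_\alpha\\
&\le\mathrm{poly}(n)\sup_\xi F(\omega,\xi^{\otimes n})\,e^{ns\widetilde D_\alpha(\xi\|\rho)}\le e^{o(n)}.
\end{aligned}\tag{E2}
$$

*Interpolation.* Let $\omega=\sum_jw_j|e_j\rangle\langle e_j|$ be a spectral decomposition, and write $\langle X\rangle_j=\langle e_j|X^{\otimes n}|e_j\rangle$. From $\omega\le O(M)\sigma^{\otimes n}$ we get $w_j\langle\sigma^{-1}\rangle_j\le O(M)$. This and Jensen's inequality applied to (E2) yield

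$$
\sum_jw_j\log\langle\sigma^{-1}\rangle_j\le H(\omega)+\log M+O(1),\qquad
\sum_jw_j\log\langle\rho^{-s}\rangle_j\le sH(\omega)+o(n).
$$

For $\theta\in(0,1]$, let $G_\theta=\rho^{-s/2}(\rho^{s/2}\sigma^{-1}\rho^{s/2})^\theta\rho^{-s/2}$. Concavity of $\log y$ and of $y^\theta$ gives

$$
\langle e_j|\log G_\theta^{\otimes n}|e_j\rangle\le\log\langle G_\theta\rangle_j\le(1-\theta)\log\langle\rho^{-s}\rangle_j+\theta\log\langle\sigma^{-1}\rangle_j .
$$

Average over $j$ with weights $w_j$ and divide by $n$. Since $\bar\omega\to\rho$ and $H(\omega)\le nH(\bar\omega)$, we obtain

$$
\operatorname{Tr}\rho\log G_\theta\le sH+\theta\,[(1-s)H+R].
$$

If $R=\infty$ there is nothing to prove. Otherwise the two sides agree at $\theta=0$. Because $G_0=\rho^{-s}$ commutes with $\rho$, the derivative of the left side there is

$$
\operatorname{Tr}\rho\,G_0^{-1}G_0'=\operatorname{Tr}\rho\log(\rho^{s/2}\sigma^{-1}\rho^{s/2}).
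$$

So $R$ is at least the left side of (A4), which exceeds $D$. ∎

### 4. Proof of Theorem 2

If $k=o(\log n)$, Lemma 5 applies to every $u>0$, and Lemma 6 gives $\liminf C_n\ge D(\rho\|\sigma_\Pi)$. The cost is nonincreasing in $k$, so Lemma 3 gives the matching upper bound whenever $k\to\infty$. This proves (a).

For (b), recall that $\liminf C_n\ge D$ always holds.

If $[\rho,\sigma]=0$, then $\widehat D=D$, and Theorem 1 shows that depth one suffices.

If $[\Pi,\sigma]=0$ but $[\rho,\sigma]\ne0$, then $D(\rho\|\sigma_\Pi)=D$, so $k\to\infty$ suffices by Lemma 3. If $k\not\to\infty$, it is constant along a subsequence, and Lemma 7 excludes $C_n\to D$.

Finally, let $[\Pi,\sigma]\ne0$. If $k/\log n\to\infty$, apply Theorem 1 with $r=0$ to groups of $\min\{k,\lfloor\sqrt n\rfloor\}$ copies. Fewer than $\sqrt n$ copies remain, and they are prepared exactly as in Lemma 3. If $k/\log n\not\to\infty$, then $k=O(\log n)$ along a subsequence. Since $\|K_u\|\to1$ as $u\to1$, Lemma 5 applies there to some $u<1$, and Lemma 6 excludes $C_n\to D$. ∎
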